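# Constant-Stepsize SGD on Convex Objectives: A Universal Berry–Esseen Theorem, Gibbs Approximation, and Sharp Rates at Flat Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-stepsize stochastic gradient descent (SGD) is commonly modeled by a Langevin diffusion, and its steady state by the invariant law of that diffusion. For non-Gaussian noise, error bounds at the scale of the fluctuations have relied on curvature of the objective. At flat minima, only limit theorems and conditional rates are known.

We prove a Berry–Esseen theorem for every convex objective with a nonempty bounded set of minimizers. Uniformly over convex sets, the two laws differ by at most $C\varepsilon$, where $\varepsilon$ measures the steady-state gradient and the multiplicative noise. The constant depends on the dimension and the additive noise, but not on the objective or the stepsize. No smoothness or strong convexity is assumed, and the noise may be discrete and have a Markovian component. For isotropic noise we also obtain Wasserstein and non-uniform tail bounds against the Gibbs law.

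For $L$-smooth convex objectives and stepsize $\alpha$, the error is $O(\sqrt{\alpha L})$, with no condition number. At a minimum of order $h$ it is $O(\alpha^{1-1/h})$, and this rate is sharp. We also obtain the conjectured rate $\alpha^{1/h}$ in the non-Gaussian scaling limit, in every dimension.

## 1 Introduction

SGD with constant stepsize $\alpha>0$ for a convex objective $f:\mathbb R^d\to\mathbb R$ takes the form
$$X_{k+1}=X_k+\alpha\big(-g(X_k)+w_k+\xi(Z_k)+m_k\big).\tag{1}$$
Here $g(x)$ is a subgradient, $w_k$ is i.i.d. noise, $\xi(Z_k)$ is Markovian noise, and $m_k$ is multiplicative noise. The steady state $X^{(\alpha)}$ is rarely computable. Its usual surrogate [19] is the invariant law $\mu_\alpha$ of
$$dX_t=-g(X_t)\,dt+\sqrt\alpha\,\Sigma^{1/2}dB_t,\tag{2}$$
where $\Sigma$ is the long-run noise covariance. If $\Sigma=\sigma^2I$, then $\mu_\alpha$ is the Gibbs law, with density proportional to $e^{-2f/(\alpha\sigma^2)}$.

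For smooth, strongly convex $f$, Wang et al. [24] showed that $(X^{(\alpha)}-x^\star)/\sqrt\alpha$ is within $O(\sqrt\alpha\log(1/\alpha))$ of a Gaussian. The logarithm was removed in [22, 26]. For a one-dimensional minimum of order $h$, the paper [24] derived a Gibbs limit with rate $\alpha^{1/h}$, conditionally on two conjectures. Zhang, Mao and Mukherjee [25] then proved the scaling limit in all dimensions, without a rate.

Each of these results starts from a known local shape of $f$. A general convex function may be curved in some directions, flat to different orders in others, and nonsmooth, and it need not have any scaling limit. We show that the error of the diffusion approximation can be bounded without knowing the shape at all.

### 1.1 Main Contributions

1. For every convex objective with a nonempty bounded set of minimizers, Theorem 1 gives
$$\sup_{\mathcal C\text{ convex}}\big|\mathbb P(X^{(\alpha)}\in\mathcal C)-\mu_\alpha(\mathcal C)\big|\le C\varepsilon,$$
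with $C$ independent of $f$ and $\alpha$. The distance is affine invariant, so it resolves every direction at its own scale.

2. For isotropic noise, Theorem 2 gives the same rate in a normalized Wasserstein distance, together with a tail bound that improves with the deviation level.

3. For $L$-smooth convex objectives, the error is at most $C\sqrt{\alpha L}$ (Corollary 1).

4. At a minimum of order $h>1$, the error is $O(\alpha^{1-1/h})$, with a matching lower bound. For $h\ge2$, the distance to the homogeneous scaling limit is $O(\alpha^{1/h})$ (Corollary 2 and Proposition 1).

### 1.2 Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $d_c$ for the supremum distance over convex Borel sets. For densities, $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ is the Hellinger distance, $\mathrm{KL}$ is relative entropy, and $\mathcal I(p)=\int|\nabla p|^2/p$ is Fisher information. We abbreviate $\int F\,d\nu$ to $\nu(F)$.

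Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ depend only on $d$, the law of $w_0$, the pair $(P_Z,\xi)$, and the exponent $q$ in Definition 1.

## 2 Modeling

**Assumption 1 (Objective).** The function $f$ is convex, and its set of minimizers is nonempty and bounded. Its minimum is $f^\star$, and $g$ is a Borel selection of $\partial f$.

Let $(\mathcal F_k)$ be a filtration such that $(X_k,Z_k)$ is $\mathcal F_k$-measurable and $(w_k,m_k)$ is $\mathcal F_{k+1}$-measurable.

**Assumption 2 (Additive Noise).** The chain $(Z_k)$ has a finite state space and an irreducible transition matrix $P_Z$, with stationary law $\pi_Z$ and $\pi_Z(\xi)=0$. Given $\mathcal F_k$, the variables $w_k$ and $Z_{k+1}$ are independent, with the law of $w_0$ and the law $P_Z(Z_k,\cdot)$, respectively. Moreover, $\mathbb Ew_0=0$, $\Sigma_w:=\mathbb Ew_0w_0^\top\succ0$, and $\mathbb E|w_0|^4<\infty$.

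**Assumption 3 (Multiplicative Noise).** We have $\mathbb E[m_k\mid\mathcal F_k]=0$. For some $\eta\ge0$, which may depend on $\alpha$,
$$\mathbb E\big[(1+|w_k|^2)|m_k|^2\mid\mathcal F_k\big]\le\eta^2\Big(1+\frac{f(X_k)-f^\star}{\alpha}\Big).\tag{3}$$

The additive model of [24] has $\eta=0$. Condition (3) is a form of expected smoothness [13], and it allows $m_k$ to be correlated with $w_k$.

As usual for Markovian noise [3], let $U$ solve the Poisson equation $U-P_ZU=\xi$. With $Z_0\sim\pi_Z$ and $M=U(Z_1)-P_ZU(Z_0)$, the long-run covariance is $\Sigma=\Sigma_w+\mathbb EMM^\top$.

We call $X^{(\alpha)}=X_0$ a *steady state* if $(X_1,Z_1)$ has the same law as $(X_0,Z_0)$. Our results hold for every steady state, so uniqueness is not needed.

**Definition 1 (Error Parameter).** Fix $q\ge1$, and set
$$\Gamma(x)=\sup\Big\{\frac{|v|}{(1+|a|)^q}:a\in\mathbb R^d,\ v\in\partial f(x+\alpha a)\Big\},\qquad \varepsilon=\big(\mathbb E\,\Gamma(X^{(\alpha)})^2\big)^{1/2}+\eta .$$

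Thus $\Gamma(x)$ is the size of the gradient within a few steps of $x$. Since the additive noise is fixed, $\varepsilon$ acts as a steady-state signal-to-noise ratio.

**Definition 2 (Fluctuation Norm).** Let $x_\alpha$ be the center of the ellipsoid of maximal volume inside $\{f\le f^\star+\alpha\}$. Define the norm $\|\cdot\|_\alpha$ by writing this ellipsoid as $\{x:\|x-x_\alpha\|_\alpha\le1\}$.

For example, $f(x)=|x|^h$ gives $\|x\|_\alpha=|x|/\alpha^{1/h}$.

## 3 Main Results

### 3.1 Steady State Berry–Esseen Bound

**Theorem 1 (Universal Berry–Esseen Bound).** Under Assumptions 1–3, the diffusion (2) has a unique invariant law $\mu_\alpha$. For every $\alpha>0$ and every steady state,
$$d_c\big(X^{(\alpha)},\mu_\alpha\big)\le C\varepsilon .$$

The bound contains no curvature, spectral gap, mixing time or logarithm. It covers anisotropic $\Sigma$, for which (2) is generally not reversible and $\mu_\alpha$ has no explicit form.

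### 3.2 Gibbs Approximation and Tail Bounds

Let $\mathcal W_1^\alpha$ be the Wasserstein-1 distance with cost $\|x-y\|_\alpha$.

**Theorem 2 (Wasserstein and Tail Bounds).** Suppose that Assumptions 1–3 hold, $\Sigma=\sigma^2I$, and $\varepsilon\le\varepsilon_0$. Then
$$\mathcal W_1^\alpha\big(X^{(\alpha)},\mu_\alpha\big)\le C\varepsilon .$$
For every nonempty convex Borel set $\mathcal C$, with $a=\inf_{x\in\mathcal C}\|x-x_\alpha\|_\alpha$,
$$\big|\mathbb P(X^{(\alpha)}\in\mathcal C)-\mu_\alpha(\mathcal C)\big|\le C\Big(\varepsilon e^{-ca}+\frac{\varepsilon^2}{1+a}\Big).\tag{4}$$

Isotropy is automatic when $d=1$. By a linear change of variables, Theorem 2 also covers arbitrary $\Sigma$ when the update is preconditioned by $\Sigma^{-1}$.

## 4 Application on SGD Models

### 4.1 Smooth Convex Objectives

**Corollary 1.** Under Assumptions 1–3, suppose that $\nabla f$ is $L$-Lipschitz and $\eta^2\le B\alpha L$. Then every steady state satisfies
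$$d_c\big(X^{(\alpha)},\mu_\alpha\big)\le C\sqrt{\alpha L},$$
where $C$ may also depend on $B$.

This covers SGD on an average $f$ of convex $L$-smooth losses $f_i$, with indices $i_k$ sampled independently. For a minimizer $x^\star$, take
$$w_k=-\nabla f_{i_k}(x^\star),\qquad m_k=\nabla f(X_k)-\nabla f_{i_k}(X_k)+\nabla f_{i_k}(x^\star).$$
Suppose that $\Sigma_w\succ0$ and $|w_k|\le B_0$. Cocoercivity then gives (3) with $\eta^2=2(1+B_0^2)\alpha L$.

### 4.2 Flat Minima

In this subsection the noise is additive, constants may depend on $f$, and we assume the growth condition
$$|v|^2\le L\big(1+f(x)-f^\star\big)\quad\text{for all }x\text{ and all }v\in\partial f(x).\tag{5}$$
If $f$ is also $C^1$, a steady state exists for small $\alpha$ (Appendix A.2).

**Corollary 2.** Suppose that Assumptions 1 and 2 and condition (5) hold, with $m_k=0$. Assume that $f(x)-f^\star\asymp|x-x^\star|^h$ near a minimizer $x^\star$, for some real $h>1$. The following hold for all small $\alpha$.

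(a) We have $d_c(X^{(\alpha)},\mu_\alpha)\le C\alpha^{1-1/h}$.

(b) Suppose also that $h\ge2$ and $|g(x)-\nabla f_0(x-x^\star)|\le C|x-x^\star|^h$ near $x^\star$, where $f_0$ is convex, $C^1$ and positively homogeneous of degree $h$. Let $\mu_0$ be the invariant law of $dY_t=-\nabla f_0(Y_t)dt+\Sigma^{1/2}dB_t$. Then
$$d_c\Big(\frac{X^{(\alpha)}-x^\star}{\alpha^{1/h}},\mu_0\Big)\le C\alpha^{1/h}.$$
If $\Sigma=\sigma^2I$, the same bound holds in the Euclidean Wasserstein-1 distance.

For $d=1$ and $f_0(y)=f^{(h)}(x^\star)y^h/h!$, part (b) is the Gibbs approximation of [24, Section 5]. Its two conjectural hypotheses are replaced by (5) and a fourth noise moment. For $h>2$, part (a) gives a strictly faster rate by keeping $f$ instead of its leading term. That rate cannot be improved.

**Proposition 1 (Lower Bound).** In the setting of Corollary 2(a), let $d=1$, $\xi=0$, $\mathbb Ew_0^3\ne0$, and $f(x)=|x|^h/h$ near $0$. Then $d_c(X^{(\alpha)},\mu_\alpha)\ge c\,\alpha^{1-1/h}$ for all small $\alpha$.

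## 5 Proof Sketch

### 5.1 From SGD to a Perturbed Diffusion

We smooth the steady state over the length of one step, using a kernel whose Fourier transform has compact support. This removes any lattice structure of the noise. Stationarity of the entropy then shows that the smoothed law $\nu$ has Fisher information $O(\varepsilon^2)$ in step units. As a consequence, $\nu$ is exactly stationary for a perturbed diffusion. On average, its diffusion coefficient is within $O(\varepsilon)$ of $\Sigma^{1/2}$, and its drift is the negative of an $O(\varepsilon^2)$-subgradient.

### 5.2 Summing over Time Scales

By convexity, the perturbed and true diffusions stay within distance $\varepsilon\sqrt\tau$ over time $\tau$. Each dyadic time scale therefore contributes an error $O(\varepsilon)$. The difficulty is that the number of scales depends on $f$ and can be arbitrarily large.

We show that only scales near the squared axes of the ellipsoid in Definition 2 matter. At any other scale, each direction is either much faster or much slower than that scale. The noise erases discrepancies in fast directions. We absorb discrepancies in slow directions into a small shift, and we contract the process slightly toward a sublevel set so that convexity controls the cost of this shift.

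A first pass of this argument gives a Hölder estimate for the semigroup, uniform in time and in $f$. A second pass uses that estimate to make the remaining errors summable.

### 5.3 The Gibbs Case

For isotropic noise, we test the stationarity equation with the convex potential that transports $\nu$ to the Gibbs law. The Monge–Ampère equation turns the result into an entropy bound of order $\varepsilon^2$.

## 6 Related Literature

Gaussian steady-state limits appear in [5, 21]. Rates were obtained in [22, 24, 26], and for finite-time iterates in [15]. Uniform-in-time diffusion approximations under strong convexity, globally or outside a ball, appear in [6, 18]. The constants in these rates depend on a contraction property of the drift.

The closest results at flat minima are the conditional rate in [24] and the weak limit in [25]. The latter treats a common flatness exponent or separable objectives. For Gaussian noise, Durmus, Majewski and Miasojedow [8] bound the entropy of averaged Langevin laws without strong convexity. Corollary 1 can be viewed as a steady-state counterpart for general noise.

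Some hypotheses in these works are broader than ours. The paper [25] allows degenerate and state-dependent Markovian noise, and [26] treats contractive maps that are not gradients.

Several ingredients of our proofs have precedents. Smoothing with compact Fourier support goes back to Esseen [9]. Lemma 2 is a discrete analogue of the Fisher information bound of Bogachev and Röckner [4]. The matrix field in Proposition 2 is a Stein kernel of zero-bias type [12, 17], and diffusions built from Stein kernels were compared in [10]. Lemma 4 is a version of the Aleksandrov–Krylov estimate [16]. The transport calculation in Section 10 follows the pattern of Cordero-Erausquin [7].

## 7 Future Work

We have not tracked the dependence of the constants on $d$. We also do not know whether Theorem 2 holds for anisotropic noise. State-dependent Markovian noise and a finite-time bound for the last iterate are natural next questions.

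## 8 Reduction to a Perturbed Diffusion

### 8.1 Preliminaries

We use the following facts.

**(F1) Zero drift.** If real random variables $R_0,R_1$ have the same law and $(R_1-R_0)_-$ is integrable, then $\mathbb E[R_1-R_0]=0$. To see this, truncate both variables at $\pm j$ and apply monotone convergence to the positive and negative parts of the difference.

**(F2) Boundary layers.** For convex $\mathcal C$, $r>0$ and $p\ge0$,
$$\int_{\operatorname{dist}(y,\partial\mathcal C)\le r}p(y)\,dy\le4r\sum_{i=1}^d\int\sup_{y_i}p(y)\,dy_{-i}.$$
Indeed, the layer lies between the dilation and the erosion of $\mathcal C$ by $[-r,r]^d$. Perform these operations one coordinate at a time. Each changes every line section in that direction by length at most $2r$. For a $C^1$ probability density, the right side is at most $Cr\|\nabla p\|_{L^1}\le Cr\sqrt{\mathcal I(p)}$.

**(F3) Hellinger bounds.** We have $H^2\le\mathrm{KL}$, $H(p,p(\cdot+a))\le\frac12|a|\sqrt{\mathcal I(p)}$, and
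$$|\lambda(F)-\lambda'(F)|\le H(\lambda,\lambda')\big(2\lambda(F^2)+2\lambda'(F^2)\big)^{1/2}.$$

**(F4) Matrix square roots [1].** Square-integrable random vectors $u,v$ satisfy
$$|(\mathbb Euu^\top)^{1/2}-(\mathbb Evv^\top)^{1/2}|^2\le2\mathbb E|u-v|^2 .$$
This is the Araki–Yamagami inequality for the operators $a\mapsto a\cdot u$ and $a\mapsto a\cdot v$ from $\mathbb R^d$ to $L^2$.

**(F5) Monotone transport [20].** Given probability densities $p,p'$, there is a convex $\varphi$ whose gradient pushes $p$ to $p'$. Its Aleksandrov Hessian satisfies $p=p'(\nabla\varphi)\det\nabla^2\varphi$, $p$-almost everywhere. If $p>0$ everywhere, then $\varphi$ is finite. If $p'$ is supported in a compact convex set, then $\varphi$ can be chosen finite with gradient in that set.

**(F6) Superposition [23].** Let $\nu$ be a probability measure, and let $A\succeq0$ and $b$ be Borel and $\nu$-integrable. Suppose that $\int(\frac12\operatorname{tr}(A\nabla^2\varphi)-b\cdot\nabla\varphi)\,d\nu=0$ for all $\varphi\in C_c^\infty$. Then, on any finite time interval, $dY_t=-b(Y_t)dt+A(Y_t)^{1/2}dB_t$ has a weak solution with $Y_t\sim\nu$ for all $t$.

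### 8.2 Normalization and Moment Bound

Theorem 1 is trivial when $\varepsilon>\varepsilon_0$, so we assume $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small. Replace $x$ by $(x-x_\alpha)/\alpha$, keep the same symbols, and put
$$V(x)=\big(f(x_\alpha+\alpha x)-f^\star\big)/\alpha .$$
The stepsize becomes $1$, $g(x)\in\partial V(x)$, and $|g(x+a)|\le\Gamma(x)(1+|a|)^q$. After a time change, the target $\mu$ is the invariant law of
$$dX_t=-g(X_t)\,dt+\Sigma^{1/2}dB_t.\tag{6}$$
Write $\|\cdot\|$ for the rescaled fluctuation norm and $\mathcal E$ for its unit ball. John's theorem gives $\mathcal E\subset\{V\le1\}\subset d\,\mathcal E$. Convexity along rays from a minimizer then gives
$$\|x\|\le C(1+V(x)).\tag{7}$$

Set
$$S_i=X_i+U(Z_i),\quad g_0=g(X_0),\quad N=w_0+M,\quad e=m_0-g_0,\quad D=N+e .$$
The Poisson equation gives $S_1=S_0+D$. Also $\mathbb E[D\mid\mathcal F_0]=-g_0$ and $\mathbb ENN^\top=\Sigma$.

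**Lemma 1.** We have
$$\mathbb EV(X_0)+\mathbb E|g_0\cdot S_0|\le C,\qquad \mathbb E[g_0\cdot S_0]\le\tfrac12\mathbb E|D|^2\le C,\qquad \mathbb E[(1+|N|^2)|e|^2]\le C\varepsilon^2 .$$

*Proof.* Let $J_R=\mathbf 1\{|S_0|^2<R\}$. Stationarity and concavity of $t\mapsto t\wedge R$ give $\mathbb E[J_R(|S_1|^2-|S_0|^2)]\ge0$. Equivalently,
$$\mathbb E[J_R\,g_0\cdot S_0]\le\tfrac12\mathbb E[J_R|D|^2].\tag{8}$$
Since $V(0)\le1$, we have $g_0\cdot S_0\ge V(X_0)-1-C|g_0|$. Hence, whenever $\eta\le1$,
$$\mathbb E[J_RV(X_0)]\le C+C\,\mathbb E\big[J_R\big(|g_0|^2+\eta^2V(X_0)\big)\big].\tag{9}$$
Absorb the last term and let $R\to\infty$ to get $\mathbb EV(X_0)\le C$. The bound on $e$ now follows from (3), boundedness of $M$, and independence of $w_0$ from $\mathcal F_0$. Fatou's lemma in (8) gives the remaining claims. ∎

### 8.3 Fisher Information of the Smoothed Steady State

Let $w,w'$ be independent copies of $w_0$. Choose $r_0$ so that
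$$\mathbb E\big[(w-w')(w-w')^\top\mathbf 1\{|w-w'|\le r_0\}\big]\succeq\Sigma_w .$$
Call a $C^2$ probability density $\kappa$ *admissible* if its Fourier transform is supported in the ball of radius $\pi/r_0$, if $\kappa(x)\asymp(1+|x|)^{-n}$ for some $n>d$, and if $|\nabla\kappa|+|\nabla^2\kappa|\le C\kappa$. Every mixture $p$ of translates of $\kappa$ then satisfies
$$p(y+a)\le C(1+|a|)^np(y),\qquad|\nabla\log p|+|\nabla^2\log p|\le C.\tag{10}$$

We fix $n=d+2q+5$ and $\kappa\propto\psi*(1+|\cdot|^2)^{-n/2}$. Here $\psi\ge0$ is a nonzero radial Schwartz function with the required Fourier support. This $\kappa$ is admissible. So is the density
$$\tilde\kappa(x)=\tilde c\int_{|x|}^\infty t\,\kappa(t)\,dt,$$
with exponent $n-2$, because $\nabla\tilde\kappa(x)=-\tilde c\,x\kappa(x)$. Both densities have finite moments of order $2q+2$.

Let $K\sim\kappa$ be independent of the recursion, and set $Y_i=S_i+K$. Let $\nu$ be the law of $Y_0$, let $p$ be its density, and let $p_z$ be its conditional density given $Z_0=z$.

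**Lemma 2.** For every $z$ and $a$,
$$\mathcal I(p_z)+\mathcal I(p)\le C\varepsilon^2,\qquad H(p_z(\cdot-a),p)\le C(1+|a|)\varepsilon .$$
The same bounds hold with $\tilde\kappa$ in place of $\kappa$.

*Proof.* Choose a Schwartz function $\zeta$ on $\mathbb R$ whose Fourier transform equals $is/(e^{is}-1)$ for $|s|\le\pi$. For $|a|\le r_0$, comparing Fourier transforms gives
$$a\cdot\nabla p_z(y)=\int\zeta(t)\big[p_z(y+a-ta)-p_z(y-ta)\big]dt .$$
Write the bracket as a difference of square roots times their sum, and bound the sum by (10). Minkowski's inequality yields
$$\int(a\cdot\nabla p_z)^2/p_z\le CH^2(p_z,p_z(\cdot+a)).$$
Averaging over $a=w-w'$ gives
$$\mathcal I(p_z)\le C\,\mathbb EH^2\big(p_z(\cdot+w),p_z(\cdot+w')\big).\tag{11}$$

Put $\bar{\mathcal I}=\sum_z\pi_Z(z)\mathcal I(p_z)$, which is finite by (10). Given $(Z_0,Z_1,w_0)$, the density of $Y_0$ is $p_{Z_0}$. Thus
$$\mathcal H:=\mathbb E\,\mathrm{KL}\big(p_{Z_0}\,\|\,p_{Z_1}(\cdot+N)\big)=\mathbb E\log\frac{p_{Z_0}(Y_0)}{p_{Z_1}(Y_0+N)},$$
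and the last integrand has an integrable negative part. Now $Y_0+N=Y_1-e$, and $\log p_{Z_1}(Y_1)-\log p_{Z_1}(Y_1-e)$ is bounded in absolute value by $C|e|$. Apply (F1) to the variables $\log p_{Z_i}(Y_i)$, and then use Taylor's formula and (10):
$$\mathcal H=\mathbb E\big[\log p_{Z_1}(Y_1)-\log p_{Z_1}(Y_1-e)\big]\le C\varepsilon\sqrt{\bar{\mathcal I}}+C\varepsilon^2 .$$
On the other hand, (11), the triangle inequality through $p_{Z_0}$, and $H^2\le\mathrm{KL}$ give $\bar{\mathcal I}\le C\mathcal H$. Hence $\bar{\mathcal I}+\mathcal H\le C\varepsilon^2$. Convexity of $\mathcal I$ bounds $\mathcal I(p)$.

By (F3) and the bound on $\mathcal H$, we have $H(p_z,p_{z'})\le C\varepsilon$ whenever $P_Z(z,z')>0$. Irreducibility extends this to all pairs. Convexity of $H^2$ and (F3) give the last claim. The proof used only admissibility of the kernel. ∎

### 8.4 The Stationarity Equation

Let $\Lambda$ be independent of everything else, with density $2(1-t)$ on $[0,1]$. Define
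$$\begin{aligned}
A(y)&=\mathbb E\big[DD^\top\kappa(y-S_0-\Lambda D)\big]/p(y),\\
b(y)&=\mathbb E\big[g_0\,\kappa(y-S_0)\big]/p(y),\\
\delta(y)&=\mathbb E\big[\big(V(y)-V(X_0)-g_0\cdot(y-X_0)\big)\kappa(y-S_0)\big]/p(y)\ge0,
\end{aligned}$$
and put $\omega(y)=1+\delta(y)+V(y)+|b(y)\cdot y|$.

**Proposition 2.**

(a) For every finite convex $\varphi$ with $\nabla\varphi\in L^2(\nu)$,
$$\tfrac12\int\operatorname{tr}(A\nabla^2\varphi)\,d\nu\le\int b\cdot\nabla\varphi\,d\nu .$$
For $\varphi\in C_c^\infty$, the two sides are equal.

(b) For all $y,z$, we have $b(y)\cdot(z-y)\le V(z)-V(y)+\delta(y)$ and $|b(y)\cdot z|\le\omega(y)\|z\|$.

(c) We have $\int\big(\delta+|A^{1/2}-\Sigma^{1/2}|^2\big)d\nu\le C\varepsilon^2$.

(d) We have $\nu(\omega)\le C$ and $\int b(y)\cdot y\,d\nu\le\frac12\int\operatorname{tr}A\,d\nu\le C$.

*Proof.* (a) For convex $\varphi$, almost surely,
$$\varphi(Y_1)-\varphi(Y_0)\ge\nabla\varphi(Y_0)\cdot D+\int_0^1(1-t)\,D^\top\nabla^2\varphi(Y_0+tD)D\,dt .$$
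This holds because $Y_0$ has a density given $D$, and the singular part of the second derivative along a line is nonnegative. The first term on the right is integrable, with mean $-\int b\cdot\nabla\varphi\,d\nu$. The second is nonnegative, with mean $\frac12\int\operatorname{tr}(A\nabla^2\varphi)\,d\nu$. Apply (F1). For $\varphi\in C_c^\infty$, Taylor's formula is exact.

(b) Averaging the subgradient inequality at $X_0$ gives the first claim. Applying it to $z\in\mathcal E$ gives the second.

(c) The bracket defining $\delta$ is nonnegative, and $\kappa(\cdot-U(z))\le C\kappa$. Since $\mathbb EK=0$,
$$\nu(\delta)\le C\,\mathbb E[V(X_0+K)-V(X_0)]\le C\,\mathbb E[K\cdot g(X_0+K)].$$
Let $\tilde p$ be the density of $X_0+\tilde K$, where $\tilde K\sim\tilde\kappa$ is independent. Since $x\kappa=-\nabla\tilde\kappa/\tilde c$, the last expectation equals $-\tilde c^{-1}\int g\cdot\nabla\tilde p$. Lemma 2 and convexity of $\mathcal I$ give $\mathcal I(\tilde p)\le C\varepsilon^2$. The definition of $\Gamma$ gives $\int|g|^2\tilde p\le C\varepsilon^2$. Cauchy–Schwarz now yields $\nu(\delta)\le C\varepsilon^2$.

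For the matrix term, consider the random vectors
$$u=D\sqrt{\kappa(y-S_0-\Lambda D)},\quad u_0=N\sqrt{\kappa(y-S_0-\Lambda N)},\quad u_1=N\sqrt{p_{Z_0}(y-\Lambda N)},\quad u_2=N\sqrt{p(y)} .$$
They satisfy $\mathbb Euu^\top=pA$, $\mathbb Eu_0u_0^\top=\mathbb Eu_1u_1^\top$ and $\mathbb Eu_2u_2^\top=p\Sigma$. By (F4), (F3) and Lemmas 1 and 2,
$$\begin{aligned}\int|A^{1/2}-\Sigma^{1/2}|^2d\nu&\le4\int\mathbb E\big[|u-u_0|^2+|u_1-u_2|^2\big]dy\\&\le C\,\mathbb E[(1+|N|^2)|e|^2]+C\varepsilon^2\,\mathbb E[|N|^2(1+|N|)^2]\le C\varepsilon^2 .\end{aligned}$$

(d) We have $b(Y_0)\cdot Y_0=\mathbb E[g_0\cdot Y_0\mid Y_0]$, $\int\operatorname{tr}A\,d\nu=\mathbb E|D|^2$, and
$$\nu(V)=\mathbb EV(X_0)+\mathbb E[g_0\cdot U(Z_0)]+\nu(\delta).$$
The claims follow from Lemma 1 and (c). ∎

Finally, we record the cost of smoothing. For convex $\mathcal C$, let $F_\rho=\{y:\operatorname{dist}(y,\partial\mathcal C)\le2\rho\}$ and $\rho_0=1+\max|U|$. Restricting to the event $|K|\le1$ shows that $\mathbb P(\operatorname{dist}(X_0,\partial\mathcal C)\le\rho)\le C\nu(F_\rho)$ for $\rho\ge\rho_0$. Since $|Y_0-X_0|\le\rho_0+|K|$ and $K$ is independent of $X_0$, (F2) and Lemma 2 give
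$$|\mathbb P(X_0\in\mathcal C)-\nu(\mathcal C)|\le C\,\mathbb E\,\nu(F_{\rho_0+|K|})\le C\varepsilon.\tag{12}$$

## 9 Proof of Theorem 1

By (12), it suffices to prove $d_c(\nu,\mu)\le C\varepsilon$. In this section, $X_t$ denotes a solution of (6), and $Y_t$ denotes the process with marginals $\nu$ given by (F6) and Proposition 2(a).

### 9.1 Preliminary Estimates

The drift of (6) is locally bounded, and Itô's formula for $|x|^2$ rules out explosion. Girsanov's theorem gives weak existence. By monotonicity of $g$, the distance between two solutions with the same noise is nonincreasing. Hence there is a unique strong solution, and its semigroup $P_t$ is Feller. The same Itô calculation bounds the time averages of $\mathbb EV(X_t)$, so an invariant law $\mu$ exists.

We also have
$$H\big(P_t(x,\cdot),P_t(x',\cdot)\big)\le C|x-x'|/\sqrt t.\tag{13}$$
For Lipschitz $g$, this is the coupling of [2]. Add to one copy a drift of size $|x-x'|/t$ directed toward the other. The copies meet by time $t$, at entropy cost at most $C|x-x'|^2/t$. For general $V$, use its Moreau envelopes. Their solutions converge pathwise, and $H$ is lower semicontinuous under weak convergence.

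Thus $P_t\chi$ is $C/\sqrt t$-Lipschitz whenever $0\le\chi\le1$. It follows that $P_t\chi\to\mu(\chi)$ pointwise as $t\to\infty$, and that $\mu$ is unique.

For $s\in(0,\frac12]$, put $\mathcal K_s=\{V\le s^{-1/2}\}$.

**Lemma 3 (Tracking).** Let $z$ be a Borel function of $Y_0$ with values in $\mathcal K_s$, and set $\bar Y_t=(1-s)Y_t+sz$. Let $X$ solve (6) from $X_{t_0}=\bar Y_{t_0}$, driven by the Brownian motion of $Y$. For $t_0\le t\le\tau$,
$$\mathbb E|X_t-\bar Y_t|^2+2s\int_{t_0}^t\mathbb EV(X_u)\,du\le C(\varepsilon^2+\sqrt s)\,\tau .$$

*Proof.* Write $x,y,\bar y$ for the current values of the three processes. By convexity, Proposition 2(b) and (7),
$$\begin{aligned}-g(x)\cdot(x-\bar y)&\le V(\bar y)-V(x)\le(1-s)V(y)+\sqrt s-V(x),\\ b(y)\cdot(x-\bar y)&=b(y)\cdot(x-y)+s\,b(y)\cdot(y-z)\le V(x)-V(y)+\delta(y)+C\sqrt s\,\omega(y).\end{aligned}$$
Add the first inequality to $(1-s)$ times the second. The Itô drift of $|X-\bar Y|^2$ is then at most
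$$-2sV(x)+2\delta(y)+C\sqrt s\,\omega(y)+|\Sigma^{1/2}-(1-s)A(y)^{1/2}|^2 .$$
Localize, take expectations, and apply Proposition 2(c),(d). ∎

Write $\operatorname{dist}_{\mathcal E}$ for distance in the norm $\|\cdot\|$.

**Lemma 4 (Anti-concentration).** For convex $\mathcal C$ and $r>0$,
$$\nu\{y:\operatorname{dist}_{\mathcal E}(y,\partial\mathcal C)\le r(1+\|y\|)\}\le C\big(r^{1/(2d)}+\varepsilon^2\big).$$

*Proof.* Let $F$ be compact with positive volume. Let $\nabla\varphi$ transport the uniform law on $F$ to the uniform law on $\mathcal E$, with $\nabla\varphi\in\mathcal E$ almost everywhere on $\mathbb R^d$. Proposition 2 gives
$$\int\operatorname{tr}(A\nabla^2\varphi)\,d\nu\le2\nu(\omega)\le C .$$
Outside a set of $\nu$-measure $C\varepsilon^2$, we have $A\succeq cI$. Almost everywhere on $F$, we have $\det\nabla^2\varphi=\operatorname{vol}\mathcal E/\operatorname{vol}F$. The arithmetic–geometric mean inequality therefore gives
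$$\nu(F)\le C(\operatorname{vol}F/\operatorname{vol}\mathcal E)^{1/d}+C\varepsilon^2 .$$
Assume $r<1$, and intersect the set in the statement with $\{\|y\|\le\rho\}$, where $\rho\ge1$. By (F2), applied after mapping $\mathcal E$ to the unit ball, the intersection has volume at most $Cr\rho^d\operatorname{vol}\mathcal E$. Also $\nu(\|y\|>\rho)\le C/\rho$ by (7). Choose $\rho=r^{-1/(2d)}$. ∎

### 9.2 One Time Scale

Let $\ell_1,\dots,\ell_d$ be the semi-axis lengths of $\mathcal E$. For $\tau>0$, let $\Pi$ be the orthogonal projection onto the span of the axes with $\ell_i>\sqrt\tau$, and put
$$\theta=\theta(\tau)=\max_i\min\{\ell_i/\sqrt\tau,\ \sqrt\tau/\ell_i\}\le1 .$$
Then, using Proposition 2(b) for the last inequality,
$$\|\Pi x\|\le\theta|x|/\sqrt\tau,\qquad|x-\Pi x|\le\theta\sqrt\tau\,\|x\|,\qquad\|\Pi b(y)\|\le\theta^2\omega(y)/\tau.\tag{14}$$
If $\tau_{j+1}/\tau_j\in[\frac12,\frac34]$ for all $j$, then summing $2d$ geometric series gives, for $a>0$ and $\theta_0\in(0,1]$,
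$$\sum_{j:\,\theta(\tau_j)\le\theta_0}\theta(\tau_j)^a\le C_a\theta_0^a,\qquad\#\{j:\theta(\tau_j)>\theta_0\}\le C\log(2/\theta_0).\tag{15}$$
These constants do not depend on the lengths $\ell_i$.

Let $\chi$ be the indicator of a convex set $\mathcal C$ or of its complement. For $r\in[0,1]$, define
$$\mathcal K_s^r=\{z:z+r\mathcal E\subset\mathcal K_s\},\qquad G_s(\tau,r)=\int\max_{z\in\mathcal K_s^r}P_\tau\chi\big((1-s)y+sz\big)\,\nu(dy).$$
The set $\mathcal K_s^r$ is compact and contains $0$.

Fix $(\tau,r)$. Let $z=z(Y_0)$ be a measurable maximizer, and construct $\bar Y$ and $X$ as in Lemma 3 with $t_0=0$. By that lemma, we can choose a deterministic $t\in[\tau/4,\tau/2]$ with $\mathbb EV(X_t)\le C/s$. Put $\tau'=\tau-t$ and $\Delta=X_t-\bar Y_t$. Since $Y_t\sim\nu$,
$$G_s(\tau,r)=\mathbb EP_{\tau'}\chi(X_t),\qquad\mathbb EP_{\tau'}\chi(\bar Y_t)\le G_s(\tau',r).\tag{16}$$

There are two ways to pass from $\tau$ to $\tau'$. The first removes all of $\Delta$ using (13) and Lemma 3:
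$$G_s(\tau,r)\le G_s(\tau',r)+C(\varepsilon+s^{1/4}).\tag{17}$$

The second moves $\Pi\Delta$ into the shift $z$. Suppose $r'=r-\sqrt\theta/s\ge0$. On the event $\|\Pi\Delta\|\le\sqrt\theta$,
$$\bar Y_t+\Pi\Delta=(1-s)Y_t+s(z+\Pi\Delta/s),\qquad z+\Pi\Delta/s\in\mathcal K_s^{r'} .$$
By (14) and Lemma 3, this event fails with probability at most $C\theta$. By (13), (14) and (7), removing $\Delta-\Pi\Delta$ costs at most $C\theta\,\mathbb E\|\Delta\|\le C\theta/s$. Hence
$$G_s(\tau,r)\le G_s(\tau',r-\sqrt\theta/s)+C\theta/s.\tag{18}$$

### 9.3 First Pass: Uniform Regularity

Start from any $\tau$, with $r=s$. Iterate, using (18) when $\theta\le c_0s^4$ and (17) otherwise. For small $c_0$, (15) shows that $r$ decreases by at most $s$ in total, so every step is allowed. The steps (18) cost at most $Cs^3$ in total, and there are at most $C\log(1/s)$ steps (17).

The times decrease to $0$. By (7), the compact set $(1-s)y+s\mathcal K_s$ lies within $\|\cdot\|$-distance $C\sqrt s(1+\|y\|)$ of $y$. If $y$ is farther than this from $\partial\mathcal C$, then $\chi$ is constant near that set, and the integrand of $G_s(\tau,0)$ tends to $\chi(y)$ as $\tau\downarrow0$. Put $\gamma=1/(8d)$. Lemma 4 gives
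$$\limsup_{\tau\downarrow0}G_s(\tau,0)\le\nu(\chi)+C(s^\gamma+\varepsilon^2).\tag{19}$$
Since $G_s(\tau,r)\le G_s(\tau,0)$, we conclude that for every $\tau>0$,
$$G_s(\tau,s)\le\nu(\chi)+C\big(s^\gamma+\varepsilon\log(1/s)\big).\tag{20}$$

**Lemma 5 (Uniform Hölder Estimate).** Let $Y\sim\nu$, and let $Y'$ be any random vector with $\mathbb E\|Y'-Y\|\le\rho$, where $\rho\ge\varepsilon$. Then, for every $\tau>0$,
$$\mathbb E|P_\tau\chi(Y')-P_\tau\chi(Y)|\le C\rho^{\gamma/3}.$$

*Proof.* We may assume $\rho\le1/8$. Take $s=\rho^{1/3}$, and add the inequalities (20) for $\chi$ and $1-\chi$. This shows that the oscillation of $P_\tau\chi$ on $(1-s)Y+s\mathcal K_s^s$ has mean at most $Cs^\gamma$.

Both $Y$ and $Y'$ belong to this set if $Y+2s\mathcal E\subset\mathcal K_s$ and $\|Y'-Y\|\le s^2$. By Markov's inequality and Lemma 4 for the convex set $\mathcal K_s$, these conditions fail with probability at most $Cs^\gamma$. ∎

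### 9.4 Second Pass: Summable Errors

Now take $s=\varepsilon^{1/\gamma}$, so that $\sqrt s\le\varepsilon^2$. We improve (17) to
$$G_s(\tau,r)\le G_s(\tau',r)+C\varepsilon(\theta+\varepsilon)^{\gamma/6}.\tag{21}$$

Keep the notation of (16). Put $u=\tau'/2$ and $F=P_u\chi$. Let $X'$ solve (6) from $X'_t=\bar Y_t$, with the same Brownian motion. Condition on the past at time $t$, and apply (F3) and (13) to the function $F-F(Y_t)$, whose absolute value is at most $1$. Cauchy–Schwarz and Lemma 3 give
$$\big|\mathbb EP_{\tau'}\chi(X_t)-\mathbb EP_{\tau'}\chi(\bar Y_t)\big|\le C\varepsilon\Big(\mathbb E|F(X_{t+u})-F(Y_t)|+\mathbb E|F(X'_{t+u})-F(Y_t)|\Big)^{1/2}.\tag{22}$$

Set $Y'=\bar Y_{t+u}-(I-\Pi)(Y_{t+u}-Y_t)$. By Lemma 3 and (14), both $X_{t+u}$ and $X'_{t+u}$ are within mean Euclidean distance $C(\varepsilon+\theta)\sqrt\tau$ of $Y'$. By (13), replacing them with $Y'$ changes each expectation on the right of (22) by at most $C(\varepsilon+\theta)$.

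Next,
$$Y'-Y_t=s(z-Y_{t+u})+\Pi(Y_{t+u}-Y_t).$$
The first term has mean $\|\cdot\|$-norm at most $C\sqrt s$. By (14) and Proposition 2(d), the martingale part of the second term contributes at most $C\theta$, and its drift at most $C\theta^2$. Hence $\mathbb E\|Y'-Y_t\|\le C(\theta+\varepsilon)$. Lemma 5, (22) and (16) now prove (21).

Repeat the iteration of Section 9.3 with (21) in place of (17). By (15), the total cost of the steps (21) is at most
$$C\varepsilon\Big(\sum_j\theta(\tau_j)^{\gamma/6}+\varepsilon^{\gamma/6}\log(1/\varepsilon)\Big)\le C\varepsilon .$$
Together with (18) and (19), this gives, for every $\tau$,
$$\int P_\tau\chi((1-s)y)\,\nu(dy)\le G_s(\tau,s)\le\nu(\chi)+C\varepsilon .$$
Let $\tau\to\infty$ to obtain $\mu(\chi)\le\nu(\chi)+C\varepsilon$. Applying this to $\chi$ and $1-\chi$ proves Theorem 1. ∎

## 10 Proof of Theorem 2

We return to the discrete-time notation of Section 8. Put $W=2V/\sigma^2$, so that $\mu\propto e^{-W}$. Convexity and dilation by $2$ about a minimizer give the first bound below. The second follows from (7) and $V\le1$ on $\mathcal E$:
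$$\mu(e^{W/2})\le2^d,\qquad\mu(x)\le Ce^{-c\|x\|}/\operatorname{vol}\mathcal E.\tag{23}$$

### 10.1 Ellipticity

Multiplicative noise could cancel the additive noise at rare states, so we treat those states separately. Let
$$\mathcal G=\{\eta^2(1+V(X_0))\le c_1\},\qquad\beta=\mathbb P(\mathcal G^c)\le C\eta^2,$$
where $c_1$ is a small constant. Define
$$p_{\mathcal G}(y)=\mathbb E[\mathbf 1_{\mathcal G}\kappa(y-S_0)],\qquad\hat A=\frac{pA}{\sigma^2p_{\mathcal G}},\qquad\Psi(\hat A)=\operatorname{tr}\hat A-d-\log\det\hat A .$$
We claim that
$$\int\Psi(\hat A)\,p_{\mathcal G}\le C\varepsilon^2.\tag{24}$$
Proposition 2(c) and $\int(\sqrt p-\sqrt{p_{\mathcal G}})^2\le\beta$ give $\int|\hat A^{1/2}-I|^2p_{\mathcal G}\le C\varepsilon^2$. It remains to control small eigenvalues.

By the Paley–Zygmund inequality, there is $c_2>0$ such that $\mathbb P(|v\cdot w_0-t|\ge2c_2)\ge3c_2$ for every unit vector $v$ and every $t\in\mathbb R$. Take $c_1=c_2^3$. On $\mathcal G$, the event $|m_0|>c_2$ then has conditional probability at most $c_2$. So does $|N|>C$, for large $C$. Hence, with conditional probability at least $c_2$, we have both $|v\cdot D|\ge c_2$ and $|D|\le C+|g_0|$. By (10),
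$$p(y)A(y)\succeq c\,\mathbb E\big[\mathbf 1_{\mathcal G}(1+|g_0|)^{-n}\kappa(y-S_0)\big]I .$$
Jensen's inequality gives $-\log\lambda_{\min}(\hat A)\le C(1+\phi)$, where
$$\phi(y)=\mathbb E[\mathbf 1_{\mathcal G}|g_0|^2\kappa(y-S_0)]/p_{\mathcal G}(y),\qquad\int\phi\,p_{\mathcal G}\le\varepsilon^2 .$$
Treating eigenvalues above and below $1/4$ separately, we get $\Psi(\hat A)\le C(|\hat A^{1/2}-I|^2+\phi)$. This proves (24).

### 10.2 Entropy Bound

Let $T=\nabla\varphi$ transport $\nu$ to $\mu$. Proposition 2 gives
$$\int\operatorname{tr}\big(\hat A(\nabla^2\varphi-I)\big)p_{\mathcal G}\le\int\big(W(T)-W\big)d\nu+C\varepsilon^2 .$$
The inequality $\lambda\ge1+\log\lambda$ for eigenvalues, followed by (F5) and $p\ge p_{\mathcal G}$, gives
$$\operatorname{tr}\big(\hat A(\nabla^2\varphi-I)\big)\ge\log\det\nabla^2\varphi-\Psi(\hat A)\ge\log\frac{p_{\mathcal G}}{\mu}+W(T)-W-\Psi(\hat A).$$
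The terms on the right are integrable against $p_{\mathcal G}$, because $p$ is bounded and $\nu(W)<\infty$. With (24), we obtain
$$\int p_{\mathcal G}\log\frac{p_{\mathcal G}}\mu+\mathbb E[\mathbf 1_{\mathcal G^c}W(Y_0)]\le\mathbb E[\mathbf 1_{\mathcal G^c}W(T(Y_0))]+C\varepsilon^2.\tag{25}$$

If $\eta=0$, then $\mathcal G^c$ is empty. Otherwise put $R=c_1/(2\sigma^2\eta^2)$. On $\mathcal G^c$ we have $W(X_0)\ge2R$, so the subgradient inequality gives
$$\mathbb E[\mathbf 1_{\mathcal G^c}W(Y_0)]\ge2R\beta-C\varepsilon\sqrt\beta .$$
By (23), the expectation on the right of (25) is at most
$$R\beta+Ce^{-R/2}\le\tfrac12\mathbb E[\mathbf 1_{\mathcal G^c}W(Y_0)]+C\varepsilon^2 .$$
Let $\nu_{\mathcal G}$ have density $p_{\mathcal G}/(1-\beta)$. In both cases, (25) yields
$$\mathrm{KL}(\nu_{\mathcal G}\,\|\,\mu)+\mathbb E\big[\mathbf 1_{\mathcal G^c}(1+W(Y_0))\big]\le C\varepsilon^2.\tag{26}$$

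### 10.3 Wasserstein and Tail Bounds

By (7), a slab of width $C\ell_i$ has $\nu$-measure at least $1/2$. By (F2) and Lemma 2, its measure is at most $C\varepsilon\ell_i$. Thus $\ell_i\ge c/\varepsilon$ for every $i$, and $\|x\|\le C\varepsilon|x|$.

Let $F$ be $1$-Lipschitz for $\|\cdot\|$, with $\mu(F)=0$. Then $|F|\le C(1+W)$. The entropy variational inequality, (23) and (26) give
$$\varepsilon\,\nu_{\mathcal G}(F)\le\mathrm{KL}(\nu_{\mathcal G}\|\mu)+\log\mu(e^{\varepsilon F})\le C\varepsilon^2 .$$
By (26), it follows that $\nu(F)\le C\varepsilon$. Since $\mathbb E\|Y_0-X_0\|\le C\varepsilon$, Kantorovich duality proves the Wasserstein bound.

Next, let $\mathcal A\subset\{\|x\|\ge a\}$ be Borel. By (23), $\mu(\mathcal A)\le Ce^{-4ca}$ for a suitable $c$. The variational inequality for $\pm\lambda\mathbf 1_{\mathcal A}$ gives
$$\lambda|\nu_{\mathcal G}(\mathcal A)-\mu(\mathcal A)|\le C\varepsilon^2+\mu(\mathcal A)\lambda^2e^\lambda .$$
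Choose $\lambda=\min\{\varepsilon e^{ca},1+ca\}$. Bound the contribution of $\mathcal G^c$ by (26) and (7). This gives
$$|\nu(\mathcal A)-\mu(\mathcal A)|\le C\Big(\varepsilon e^{-ca}+\frac{\varepsilon^2}{1+a}\Big).\tag{27}$$

It remains to remove the smoothing. For $a\le1$, (12) suffices. For $a>1$, use the first inequality in (12), with $\rho=\rho_0+|K|$. If $C\varepsilon\rho\le a/2$, then $F_\rho\subset\{\|x\|\ge a/2\}$. In that case (F2) and (23), after mapping $\mathcal E$ to the unit ball, give $\mu(F_\rho)\le C\varepsilon\rho e^{-ca}$, and (27) bounds $\nu(F_\rho)-\mu(F_\rho)$. The complementary event has probability at most $C\varepsilon^2/a^2$. Taking expectations proves (4). ∎

## Appendix A: Proofs for Application to SGD Models

### A.1 Proof of Corollary 1

We may assume that $\alpha L$ is small. Smoothness gives $|g_0|^2\le2\alpha LV(X_0)$. The derivation of (9) did not use smallness of $\varepsilon$, so we may absorb its last two terms to get $\mathbb EV(X_0)\le C$. With $q=1$, we have $\Gamma\le|g|+\alpha L$. Hence $\varepsilon^2\le C\alpha L$, and Theorem 1 applies. ∎

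### A.2 Proof of Corollary 2

**Moments and existence.** We first use the normalization of Section 8. Condition (5) gives $|g|^2\le L(1+\alpha V)$, so (9) yields $\mathbb EV(X_0)\le C$ for small $\alpha$. From a deterministic starting point, the same calculation gives
$$\mathbb E|S_{k+1}|^2-\mathbb E|S_k|^2\le C-\mathbb EV(X_k).$$
The time-averaged laws are therefore tight. If $f$ is $C^1$, the chain is Feller, so a steady state exists.

We also need a second moment. Put $V_i=V(S_i)$. By (5), $\sqrt{1+f-f^\star}$ is Lipschitz. Hence $|g_0|^2+|g(S_0)|^2\le C(1+\alpha V_0)$ and $1+V_0\asymp1+V(X_0)$.

For $t>0$, let $\psi_t=\frac12\operatorname{dist}^2(\cdot,\{V\le t\})$. This function has a $1$-Lipschitz gradient and vanishes on $\{V\le t\}$. Thus
$$\psi_t(S_1)-\psi_t(S_0)\le\nabla\psi_t(S_0)\cdot D+\tfrac12|D|^2\mathbf 1\{V_0\vee V_1>t\}.$$
By convexity,
$$g_0\cdot\nabla\psi_t(S_0)\ge(V_0-t)_+-C(1+\alpha V_0)\mathbf 1\{V_0>t\}.$$
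The truncation argument of Lemma 1 now gives
$$\mathbb E(V_0-t)_+\le C\,\mathbb E\big[(1+|w_0|^2+\alpha V_0)\mathbf 1\{V_0\vee V_1>t\}\big].$$
Integrate over $t\in(0,R)$, and put $Q_R=\mathbb E[V_0(V_0\wedge R)]<\infty$. Since $V_0$ and $V_1$ have the same law, the rearrangement inequality [11] gives $\mathbb E[V_0(V_1\wedge R)]\le Q_R$. With Cauchy–Schwarz, we obtain $Q_R\le C\sqrt{Q_R}+C\alpha Q_R$. Hence $\mathbb EV(X_0)^2\le C$.

**Part (a).** Return to the original variables, with $x^\star=0$ and $f^\star=0$. We have just shown that $\mathbb Ef(X^{(\alpha)})^2\le C\alpha^2$. Take $q=\max\{1,h-1\}$.

Convexity near $0$ and (5) elsewhere bound every subgradient at $x$ by $C(|x|^{h-1}+|x|^q)$. Near $0$, it follows that
$$\Gamma(x)\le C(|x|+\alpha)^{h-1}\le C(f(x)+\alpha)^{1-1/h}.$$
Away from $0$, we have $\Gamma(x)\le C\sqrt{1+f(x)}\le Cf(x)$. Therefore $\varepsilon\le C\alpha^{1-1/h}$, and Theorem 1 applies.

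**Part (b).** Let $\bar\mu_\alpha$ be the image of $\mu_\alpha$ under $x\mapsto x/\alpha^{1/h}$. It is invariant for the diffusion with covariance $\Sigma$ and drift $-g_\alpha$, where $g_\alpha(y)=\alpha^{1/h-1}g(\alpha^{1/h}y)$. The hypotheses give
$$|g_\alpha(y)-\nabla f_0(y)|\le C\alpha^{1/h}|y|^h,\qquad y\cdot g_\alpha(y)\ge c|y|-C .$$
Let $P^0_t$ be the semigroup of the limiting diffusion. By Itô's formula, each moment of $\bar\mu_\alpha$ and of $\bar\mu_\alpha P^0_1$ is bounded uniformly in $\alpha$. Girsanov's theorem then gives $H(\bar\mu_\alpha,\bar\mu_\alpha P^0_1)\le C\alpha^{1/h}$.

The limiting diffusion is elliptic and satisfies $y\cdot\nabla f_0(y)\ge c|y|^2-C$. Harris' theorem [14] therefore gives
$$|P^0_jF(y)-\mu_0(F)|\le Ce^{-cj}(1+|y|^2)\quad\text{whenever }|F|\le1+|y|^2 .$$
For such $F$, telescoping and (F3) yield
$$|\bar\mu_\alpha(F)-\mu_0(F)|\le\sum_{j\ge0}\big|(\bar\mu_\alpha-\bar\mu_\alpha P^0_1)\big(P^0_jF-\mu_0(F)\big)\big|\le C\alpha^{1/h}.$$
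This bounds both the convex distance and the Wasserstein distance between $\bar\mu_\alpha$ and $\mu_0$. Since $1-1/h\ge1/h$, part (a) gives the first claim. The second follows from Theorem 2, because $\|x\|_\alpha\asymp|x|/\alpha^{1/h}$. ∎

### A.3 Proof of Proposition 1

Put $s=\alpha^{1-1/h}$ and $Y=X^{(\alpha)}/\alpha^{1/h}$. One step takes $Y$ to $Y+sw_0-s^2g_\alpha(Y)$. The proof of Corollary 2(a) gives $\mathbb Eg_\alpha(Y)^2\le C$.

Let $\mu_0\propto e^{-2|y|^h/(h\sigma^2)}$. Its density is not a quadratic polynomial on $(0,\infty)$, so there is $u\in C_c^\infty(0,\infty)$ with $\mu_0(u''')\ne0$. For small $\alpha$, the function $F=\frac12\sigma^2u''-g_\alpha u'$ is smooth, compactly supported and independent of $\alpha$. It satisfies $\bar\mu_\alpha(F)=0$.

Taylor's formula and stationarity give
$$0=s^2\,\mathbb EF(Y)+\tfrac16s^3\,\mathbb E[w_0^3]\,\mathbb Eu'''(Y)+O(s^4).$$
By Corollary 2(a) and dominated convergence for the Gibbs densities, $\mathbb Eu'''(Y)\to\mu_0(u''')$. Hence $|\mathbb EF(Y)-\bar\mu_\alpha(F)|\ge cs$. Integration by parts bounds the left side by $\|F'\|_{L^1}\,d_c(X^{(\alpha)},\mu_\alpha)$, which proves the claim. ∎
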